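# The optimal rate of persistently exciting descent at a nondegenerate nonsmooth minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Teel's finite difference algorithms for nonsmooth optimization approximate the inclusion $\dot x\in-v(t)v(t)^T\partial f(x)$, where $v$ is a bounded, state-independent probe. We determine its best order of convergence, in the worst case over a compact sublevel set of initial states in $\mathbb R^n$. We assume that $f$ is regular, has no stationary point in this set other than its minimizer, and is locally a maximum of finitely many $C^2$ functions satisfying nondegeneracy and general position conditions. If the minimizer lies on a ridge of codimension $m$, with $1\le m<n$, then for every probe and almost every rotation of $f$ the error is not $o(1/t)$. Conversely, one continuous probe, depending only on $n$, gives error $O(1/t)$ for all such functions. Periodic probes come within any prescribed unbounded factor of this rate. For $2\le m<n$, independent uniform directions are limited to $t^{-1/m}$. Our probes vary arbitrarily fast, and $t$ is the time of the inclusion, not a count of function evaluations.

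## 1 Introduction

### 1.1 Background

This paper concerns how fast a nonsmooth function can be minimized when one directional slope is available at a time and the directions are fixed in advance. Teel [12] reduced the convergence of a class of single finite difference algorithms to that of
$$\dot x\in-v(t)v(t)^T\partial f(x).\tag{1}$$
For regular $f$ and continuous periodic $vv^T$, he introduced generalized persistency of excitation (GPE). He showed that it is necessary and sufficient for convergence of (1) from a compact sublevel set with no spurious stationary points. The proof is by contradiction and gives no rate.

In the classical quadratic case, persistency of excitation gives exponential stability [1], and Chitour, Mason and Prandi [3] have found the order of the worst decay rate. Rates for random line search on smooth convex functions are given in [11].

The gradient-free rates for nonsmooth functions in [8, 9] rest on an averaged update that is the gradient of a smoothed function. So does the recent extremum seeking result of [13]. These results do not describe (1), along which $f$ never increases and the state can be blocked at a ridge. We know of no earlier determination of the best rate for (1) at a nonsmooth minimizer.

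### 1.2 Contribution

We consider functions satisfying Assumptions 1 and 2 below. Near the minimizer, these assumptions cover finite minimax problems with affinely independent active gradients, strict complementarity and quadratic growth. Let $m$ be the codimension of the ridge through the minimizer. Let $R(T)$ be the largest distance from the minimizer at time $T$, over all solutions starting in the given sublevel set. We prove the following.

- One continuous probe achieves $R(T)=O(1/T)$ for every such function on $\mathbb R^n$. For each nondecreasing unbounded $\rho$, a continuous periodic probe satisfying the hypotheses of [12] achieves $O(\rho(T)/T)$ (Theorem 1).
- If $1\le m<n$, any given probe achieves $o(1/T)$ for at most a null set of rotations of $f$. In particular, exponential stability is lost (Theorem 2).
- If $2\le m<n$, independent uniform directions give $R(T)\ge cT^{-1/m}$ with probability at least $1/2$, for any deterministic holding times (Theorem 3).

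It is perhaps unexpected that the optimal exponent does not depend on $m$. At a ridge point at distance $r$ from the minimizer, only a fraction $O(r^m)$ of all directions are descent directions, and the probe does not know where they are.

Our probe uses these rare directions only to push the state slightly off the ridge. It then turns so that the state rolls around the ridge, almost on a level set, always advancing. The level set widens in the direction of advance, so the small initial offset is amplified geometrically. Producing net motion from cyclic inputs is a familiar idea [2]. Here the cycle has to work without feedback and for an open set of functions.

The constants in our bounds depend on $f$, and the construction uses compactness. No bound is placed on $\dot v$.

The paper is arranged as follows. Section 2 fixes notation, and Section 3 states the assumptions and introduces polyhedral models. Section 4 constructs the cycles. Section 5 proves the upper bound, and Section 6 proves the two lower bounds.

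## 2 Definitions

The generalized gradient $\partial f$, regularity and stationary points are understood in the sense of Clarke [4]. For a finite maximum of $C^1$ functions, called **pieces**, $\partial f$ is the convex hull of the gradients of the active pieces. The **slope** of a piece along $v$ is the inner product of its gradient with $v$.

A **probe** is a measurable function $v:[0,\infty)\to\mathbb R^n$ with $|v|\le1$. A $2\pi$-periodic probe is **GPE** for $f$ if each nonstationary $x$ admits $\kappa>0$ such that $\int_0^{2\pi}\langle v,z\rangle^2\,dt\ge\kappa$ for all measurable $z:[0,2\pi]\to\partial f(x)$.

A solution of (1) satisfies $\dot x=sv$, where $s=-\langle v,\zeta\rangle$ and $\zeta(t)\in\partial f(x(t))$. Let $f$ be regular. Wherever $\dot x$ exists, the right and left derivatives of $f(x(t))$ are the maximum and minimum of $\langle\partial f(x),\dot x\rangle$. They agree almost everywhere (cf. [10, 12]). Hence, for almost all $t$,
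$$\frac{d}{dt}f(x(t))=-s^2,\qquad s\ne0\ \Longrightarrow\ \langle v,\zeta\rangle=-s\quad\forall\zeta\in\partial f(x).\tag{2}$$
Over a time interval, we call $\int|s|$ the **travel** and $\int s^2$ the **loss**. The loss is the decrease in $f$.

A **step** holds $v$ constant for a given duration, and a **unit step** has duration one. A **word** is a finite sequence of steps. For convex $f$, the motion during a step is the unique scalar subgradient flow on a line. It is at rest exactly when $0\in\langle v,\partial f(x)\rangle$.

The letters $c$ and $C$ denote positive constants that may change between occurrences.

## 3 Nondegenerate minimizers and their models

**Assumption 1** *The function $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and regular, with $f(0)=0$. For some $\bar f>0$, the set $\mathcal C=\{f\le\bar f\}$ is compact and contains no stationary point other than $0$.*

Thus $0$ is the unique minimizer and $\mathcal C$ is forward invariant. We define
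$$R(T)=\sup\{|x(T)|:\ x(\cdot)\text{ solves (1)},\ x(0)\in\mathcal C\}.$$

**Assumption 2** *Near $0$, $f=\max_{1\le i\le N}f_i$, where $f_i\in C^2$ and $f_i(0)=0$. With $g_i=\nabla f_i(0)$, $V=\operatorname{span}\{g_i\}$ and $m=\dim V$:*

1. *there are $\mu_i>0$ with $\sum\mu_i=1$ and $\sum\mu_ig_i=0$;*
2. *$f(x)\ge c|x|^2$ near $0$;*
3. *if $\sum\alpha_i=0$ and $\sum\alpha_ig_i=0$, then $\sum\alpha_if_i\equiv0$ near $0$;*
4. *the $g_i$ are distinct, no three are collinear, and any $\min\{m,3\}$ of them are linearly independent.*

The **ridge** $\{f_1=\dots=f_N\}$ is then locally a manifold of codimension $m$, tangent to $U=V^\perp$. This is the decomposition of [6].

If the $g_i$ are affinely independent and item 1 holds, then items 3 and 4 are automatic. The assumption also covers, after translation, $q+\|\cdot\|_1$ with $q$ strongly convex and $C^2$. There $m$ counts the zero coordinates of the minimizer, and the corresponding partial derivatives of $q$ need only avoid a null subset of $[-1,1]^m$.

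Near $0$ we define the **slacks** $\lambda_i=f-f_i$ and the **offset** $e=\sum\mu_i\lambda_i$. A nonempty index set $I$ is **acute** if $0\notin\operatorname{co}\{g_i:i\in I\}$. Equivalently, some $u\in V$ has $\langle u,g_i\rangle<0$ for all $i\in I$.

Let $\mathcal X$ be the locally compact space of tuples $\xi\in(\mathbb R^n)^N$ whose affine hull has dimension $m$. Let $p_\xi$ be the point of least norm in that hull. Let $P_\xi$ be the orthogonal projection onto the parallel subspace $V_\xi$. Both depend continuously on $\xi\in\mathcal X$, and $p_g=0$.

The **model** associated with $\xi$, and its slacks and offset, are
$$F_\xi(y)=\max_i\langle\xi_i,y\rangle,\qquad\lambda_i(y)=F_\xi(y)-\langle\xi_i,y\rangle,\qquad e_\xi(y)=F_\xi(y)-\langle p_\xi,y\rangle.$$
For both $f$ and its models, $I(\cdot)$ denotes the set of indices whose slack is at most half the offset.

**Lemma 1** *Let $g$ satisfy item 1. For $\xi\in\mathcal X$ near $g$ and all $y$,*
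$$c|P_\xi y|\le e_\xi(y)\le C|P_\xi y|,\qquad\lambda_i(y)\le Ce_\xi(y).$$
*Moreover, $I(y)$ is acute if $e_\xi(y)>0$.*

**Proof.** We have $\langle\xi_i-p_\xi,y\rangle=\langle\xi_i,P_\xi y\rangle$. By item 1, $\max_i\langle g_i,u\rangle\ge c$ for unit vectors $u\in V$. The inequalities follow by continuity. If $i\in I(y)$, then $\langle\xi_i,P_\xi y\rangle\ge e_\xi(y)/2\ge c|P_\xi y|$. Hence $\langle g_i,P_\xi y\rangle>0$ for $\xi$ near $g$. ■

The next lemma separates points far from the ridge from points close to it. A similar separation is used, for a feedback method, in [5].

**Lemma 2** *Let Assumption 2 hold, let $x\ne0$ be near $0$, and put $\xi_i=\nabla f_i(x)$. Then $\xi\in\mathcal X$, and:*

*(a) there are $a\in\mathbb R$ and $y\in\mathbb R^n$ with $f_i(x)=a+\langle\xi_i,y\rangle$ for all $i$;*

*(b) $I(x)$ is acute if $e(x)>0$;*

*(c) $|p_\xi|\ge c\sqrt{f(x)}$ if $e(x)\le f(x)/2$.*

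**Proof.** By item 3, every affine relation among the $g_i$ holds among the $\xi_i$ and among the $f_i(x)$. By lower semicontinuity of rank, the $\xi_i$ have no other affine relations. This gives $\xi\in\mathcal X$ and (a).

Suppose a probability vector $\nu$ supported on $I(x)$ had $\sum\nu_ig_i=0$. Item 3, applied to $\nu-\mu$, would give $e=\sum\nu_i\lambda_i\le e/2$. This proves (b).

For (c), let $\ell=\sum\mu_if_i=f-e$. Since $\ell(0)=0$ and $\nabla\ell(0)=0$, we have $\langle\nabla\ell(x),x\rangle=2\ell(x)+o(|x|^2)$. Also, $\nabla\ell(x)-p_\xi=P_\xi\nabla\ell(x)=O(|x|)$. Using Lemma 1, the expansion $\langle\xi_i,x\rangle=f_i(x)+O(|x|^2)$, and item 2,
$$|P_\xi x|\le C\max_{i,k}\langle\xi_i-\xi_k,x\rangle\le C(e(x)+|x|^2)\le Cf(x).$$
Therefore $\langle p_\xi,x\rangle=2\ell(x)+o(f(x))\ge f(x)/2$. Now use $|x|\le C\sqrt{f(x)}$. ■

For convex $F$, a **$\gamma$-solution** is a solution of $\dot{\tilde y}=-vv^T\zeta(t)$ such that, for almost all $t$,
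$$F(z)\ge F(\tilde y)+\langle\zeta,z-\tilde y\rangle-\gamma(1+|z-\tilde y|)\qquad\forall z.$$

**Lemma 3** *Given $L,K,T,\eta>0$, there is $\gamma\in(0,1)$ with the following property. Let $F$ be convex and $L$-Lipschitz, and take a word with at most $K$ steps and duration at most $T$. If $y$ is a solution, $\tilde y$ is a $\gamma$-solution with $|\zeta|\le L$, and $|y(0)-\tilde y(0)|\le\gamma$, then $|y-\tilde y|\le\eta$ throughout.*

**Proof.** During one step, write $z=y-\tilde y=z_0+av$, with $a=0$ initially. Let $\zeta'\in\partial F(y)$ be the selection for $y$. Adding the two subgradient inequalities gives $\langle\zeta'-\zeta,z\rangle\ge-\gamma(1+|z|)$. Thus
$$\frac d{dt}\frac{a^2}{2}=-\langle z-z_0,\zeta'-\zeta\rangle\le\gamma(1+|z|)+2L|z_0|.$$
Since $|z|\le1+2LT$, we obtain $|z|\le|z_0|+C\sqrt{\gamma+|z_0|}$, with $C$ depending only on $L$ and $T$. Iterate this bound over the steps. ■

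## 4 Forward loops

Property 2 below will make every move along the probe go in the positive direction. Property 3 will force these moves to be comparable with the offset.

**Lemma 4** *Let $g$ satisfy items 1 and 4 of Assumption 2, with $m\ge2$. There is a smooth $1$-periodic curve $u:\mathbb R\to V$, with $|u|\le1/2$, such that the functions $\beta_i=\langle u,g_i\rangle$ satisfy:*

1. *each $\beta_i$ changes sign and has only simple zeros, and no two share a zero;*
2. *for all $j,k$, every maximal interval on which $\beta_j<0$ contains a point at which $\beta_k<0$;*
3. *for each acute $I$, there is a phase at which $\beta_i<0$ for all $i\in I$.*

**Proof.** The period and amplitude can be normalized at the end. To a frame $\varphi=(a,b)\in V^2$, associate the curve $a\cos\theta+b\sin\theta$, its functions $\beta_i^\varphi$, and the numbers
$$\Delta_{jk}(\varphi)=\langle a,g_j\rangle\langle b,g_k\rangle-\langle a,g_k\rangle\langle b,g_j\rangle,\qquad j<k.$$
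Call $\varphi$ generic if none of these vanishes. Generic frames are dense. A generic frame gives properties 1 and 2, because two open half circles meet unless they are opposite. If $m=2$, the curve visits every direction of $V$, and we are done.

Let $m\ge3$. For each acute $I$, choose a generic frame with $\langle a,g_i\rangle<0$ on $I$. We will pass through all these frames while preserving properties 1 and 2.

The $\Delta_{jk}$ are quadratic forms of rank four, hence irreducible. By item 4, no two are proportional. So the set where two of them vanish has codimension at least two. Join the chosen frames by a closed polygon in $V^2$ that has generic vertices and avoids this set. The polygon contains finitely many nongeneric frames. On it, no $\beta_i^\varphi$ is identically zero, since that would make at least two of the $\Delta_{jk}$ vanish.

Fix $\varphi$ on the polygon, and choose a short closed interval $J$ on which no $\beta_i^\varphi$ vanishes. Consider two generic frames in a small ball about $\varphi$. We switch smoothly from the first to the second, within the ball, while $\theta$ crosses either $J$ or $J+\pi$ modulo $2\pi$. The frame is held constant for at least a full turn before and after. If the ball is small, no $\beta_i$ vanishes during the switch. Hence property 1 persists, and property 2 needs checking only for negative intervals that contain the switch.

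Suppose $\beta_j^\varphi$ and $\beta_k^\varphi$ are not negative multiples of each other. Their negative half circles then overlap in an open arc. This overlap survives a uniformly small perturbation, so property 2 holds for this pair with either choice of interval.

At most one pair $\{j,k\}$ remains. For the first frame, which is generic, one of these two functions turns negative while the other is negative. Call the former $\beta_j$. Switch on whichever of $J$ and $J+\pi$ has $\beta_j<0<\beta_k$. The negative interval of $\beta_j$ containing the switch then begins where $\beta_k<0$. No negative interval of $\beta_k$ contains the switch. So property 2 holds for this pair too.

By compactness, finitely many switches take us around the polygon, stopping at each vertex. The full turns at the chosen frames give property 3. ■

## 5 Optimization at the rate $1/t$

### 5.1 A preliminary result for polyhedral models

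**Proposition 1** *Let $g$ satisfy items 1 and 4 of Assumption 2, and let $d\in U$ be a unit vector. There are $c>0$ and a compact neighborhood $\mathcal N$ of $(g,d)$ in $\mathcal X\times S^{n-1}$ with the following property. For each $\eta>0$, there is a word such that, whenever*
$$|p_\xi|\ge\eta,\qquad(\xi,-p_\xi/|p_\xi|)\in\mathcal N,\tag{3}$$
*the loss for $F_\xi$, from any initial state, is at least $c|p_\xi|^3$ times the duration of the word.*

Multiplying all durations by $\delta$ replaces the solutions of a model by $\delta y(t/\delta)$. So the word may be given any duration.

**Proof.** Write $p=p_\xi$, $\varepsilon=|p|$ and $e=e_\xi$. The constants $c,C$ will not depend on $\xi$ or $\eta$, and they remain valid when $\mathcal N$ is shrunk. Shrinking $\mathcal N$ makes $\varepsilon$ as small as we wish.

If $m=0$, a single step along $d$ suffices. If $m=1$, let $a$ be a unit vector in $V$. Take unit steps along $d/2+\theta a$, with $\theta$ on a grid in $[-1/2,1/2]$ whose spacing is a small multiple of $\eta$. For some $|\theta_0|\le1/4$, the vector $d/2+\theta_0a$ is orthogonal to $V_\xi$, and all slopes along it are at most $-\varepsilon/4$. Hence a fraction at least $c\varepsilon$ of the steps have all slopes at most $-\varepsilon/8$. This gives the bound.

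Now let $m\ge2$. With $u$ from Lemma 4, put
$$v(\theta)=u(\theta)+d/2,\qquad b_i(\theta)=\langle v(\theta),\xi_i\rangle.$$
For small $\mathcal N$, the $b_i$ are $C^1$-close to the $\beta_i$. Their zeros keep the same cyclic order, so they satisfy properties 1–3. Since $u$ never vanishes, we also have
$$\max_ib_i\ge c,\qquad\min_ib_i\le-c,\qquad\varepsilon/4\le-\langle v(\theta),p\rangle\le\varepsilon.\tag{4}$$
Over any interval with loss $D$ and displacement $\Delta y$,
$$\Delta e=-D-\langle p,\Delta y\rangle.\tag{5}$$

Mark the following finitely many phases, chosen so that no $\beta_i$ vanishes at any of them.

- For each acute $I$, mark a phase $\theta_I$ as in property 3.
- For each pair of indices, take a maximal interval on which both functions are negative. Name the indices $j,k$ so that $\beta_k$ vanishes at its left end, and mark a phase $\theta_{jk}$ slightly before that end.

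*Step 1: reset.* A sweep consists of one unit step along each $v(\theta_I)$. Consider a sweep from $y$, with initial offset $e$ and travel $\sigma$. By (2), $|s|$ is either zero or at least $c$. So the loss is at least $c\sigma$, and (5) gives $\Delta e\le-c\sigma$ when $\varepsilon$ is small.

Each slack changes by at most $C\sigma$. Thus, if $\sigma$ is less than a small multiple of $e$, only pieces in $I(y)$ can be active during the sweep. In that case $s\ge c$ throughout the step along $v(\theta_{I(y)})$. Hence $\sigma\ge c\min\{e,1\}$ in all cases.

Each sweep therefore lowers both $F_\xi$ and $e$ by at least $c\min\{e,1\}$. Repeat sweeps for a large time $S$, and distinguish whether $e$ reaches $[0,1]$ in the first half. Either the loss is at least $cS$, or the final offset is at most $\exp(-cS)$.

*Step 2: launch.* Fix $\eta$, and let $\mathcal K$ be the compact set of $\xi$ satisfying (3). We claim that there are a finite list of words and numbers $\gamma,e_0,e_1>0$ with the following property. For each $\xi\in\mathcal K$, at least a quarter of the words take every $y$ with $|y|\le\gamma$ to a state at which

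- $e_0\le e\le e_1$, and
- exactly two pieces are active, the pair being independent of $y$.

Consider a random word that begins with $K$ unit steps in independent uniform directions. Its last step has an independent direction, uniform in a small ball about a marked vector $v(\theta_I)$. Along this last direction, slopes of both signs occur and all have magnitude at least $c$. Make the last step long enough that the state comes to rest whenever $\xi\in\mathcal K$ and the word starts from $|y|\le1$. At least two pieces are then active, and the final offset is bounded by some $e_1$.

Fix $\xi$ and start at $y=0$. All slopes along $-p/\varepsilon$ equal $-\varepsilon$. Thus, for $K$ large in terms of $\eta$, the state leaves $0$ during the first $K$ steps with probability at least $1/2$.

Let $\Sigma$ be the set of points with at least three active pieces. No three of the $\xi_i$ are collinear, so $\Sigma$ lies in a finite union of subspaces of codimension two. A random line through a given point therefore almost surely meets $\Sigma$ at no other point. Once the state has left $0$, it almost surely stays outside $\Sigma$. So there is $\lambda_\xi>0$ such that, with probability greater than $1/3$, all but two of the final slacks exceed $2\lambda_\xi$.

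On bounded sets, a solution for $F_{\xi'}$ is an $O(|\xi'-\xi|)$-solution for $F_\xi$. By Lemma 3, for the same words, those slacks exceed $\lambda_\xi$ for all $\xi'\in\mathcal K$ near $\xi$ and all initial states near $0$. The active pair is then unchanged, and the offset is at least $c\lambda_\xi$.

Cover $\mathcal K$ by finitely many such neighborhoods. By the law of large numbers, some finite list of words realizes each of the corresponding events with frequency at least $1/4$. This proves the claim.

*Step 3: a single move.* Choose $h$, the reciprocal of an integer, with $h\le\eta^2$ and $e_1h\le\eta^2$. Put $e_*=\varepsilon^2/h$. Suppose a launch has ended with active pair $\{j,k\}$. *Rolling* consists of unit steps along $v(\theta_{jk}+ih)$, for $i=0,1,\dots$

Say that the state is *ready* at phase $\theta$ if it has active pieces $j,k$ with $b_k(\theta)>0$ and $b_j<0$ on $[\theta,\theta^*]$. Here $\theta^*$ is the next zero of $b_k$. The initial state is ready. A ready state rests during all steps with phase in $[\theta,\theta^*]$.

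There is a constant $\alpha>0$ such that, on the window $(\theta^*,\theta^*+\alpha]$,
$$c(\theta-\theta^*)\le-b_k(\theta)\le C(\theta-\theta^*),\qquad|b_i(\theta)|>\max\{c,|b_k(\theta)|\}\quad(i\ne k).$$
We take $\alpha$ small enough that all windows stay a fixed distance from the marked phases.

In the window, as long as no piece of positive slope is active, the state moves along $+v$ with $s=|b_k|$. Piece $k$ stays active, since it decreases more slowly than the other decreasing pieces. Once a piece $l$ of positive slope is active, the state rests for the remainder of the window. Call this a *move*, and let $\sigma\ge0$ be its travel.

By (4), some slack decreases at a rate at least $cs$. Hence $\sigma\le Ce$, where $e$ is the offset before the move. During the $i$th step in the window, a moving state has $c(i-1)h\le s\le Cih$. So the move occupies $M\le C(1+\sqrt{\sigma/h})$ steps.

If $e/e_*$ is bounded by a fixed constant, then $Mh=O(\varepsilon)$. The move thus ends inside the window when $\varepsilon$ is small. Its loss lies between $\sigma^2/M$ and $CMh\sigma$, so
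$$\frac{c\sigma^2}{1+\sqrt{\sigma/h}}\le D\le C\sigma\left(h+\sqrt{\sigma h}\right).\tag{6}$$

At the end of the window, $k$ and $l$ are active. The negative interval of $b_k$ began at $\theta^*$, and $b_l$ has been positive since then. By property 2, $b_l$ vanishes before that interval ends. So the state is ready again.

*Step 4: amplification.* A lap consists of $1/h$ steps and contains a bounded number of moves. Let $y$ and $e>0$ be the state and offset at its start. Let $\sigma$ now be the largest travel of a move in the lap, and let $D$ be the total loss. Then (6) still holds, and
$$ce\le\sigma\le Ce.\tag{7}$$
The upper bound holds because each move increases the offset by at most a constant factor. If the lower bound failed for small $c$, only pieces in $I(y)$ would be active during the lap. At the step nearest $\theta_{I(y)}$, all of them have negative slope. But outside the windows the state always has an active piece of nonnegative slope. This proves (7).

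Every move is along $+v$. By (4), the lap therefore has $\varepsilon\sigma/4\le-\langle p,\Delta y\rangle\le C\varepsilon\sigma$. Put $w=e/e_*$. By (7), $\sqrt{\sigma h}$ is comparable with $\varepsilon\sqrt w$. Since $h\le\varepsilon^2$, (5) and (6) give
$$\varepsilon\sigma\left(\tfrac14-C\varepsilon-C\sqrt w\right)\le\Delta e\le C\varepsilon\sigma-D,\qquad D\ge c\varepsilon\sigma\sqrt w\quad\text{if }w\ge\varepsilon^2.\tag{8}$$
Choose constants $0<w_-<1<w_+$ from the constants in (7) and (8), and then shrink $\mathcal N$, so that:

- if $w\le2w_+$, all moves of the lap end inside their windows, and $e$ changes by a factor in $[1/2,2]$;
- if $w\le w_-$, then $e$ grows by a factor at least $1+c\varepsilon$;
- if $w_+\le w\le2w_+$, then $e$ does not grow;
- $\varepsilon^2\le w_-/2$.

Initially $e_0/e_*\le w\le1$. By induction, $w\le2w_+$ at the start of every lap. After a number of laps bounded uniformly on $\mathcal K$, we have $w\ge w_-/2$ permanently. By (7) and (8), each later lap loses at least $c\varepsilon e_*=c\varepsilon^3/h$. Rolling for time $S$ thus loses at least $c\varepsilon^3S$ for all sufficiently large $S$, uniformly on $\mathcal K$.

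*Step 5: assembly.* For each launch word and each pair $\{j,k\}$, form a trial: reset for time $S$, launch, and roll from $\theta_{jk}$ for time $S$. Choose $S$ to be a whole number of sweeps, large enough for Step 4 and longer than every launch word. Also require that $e\le\exp(-cS)$ imply $|P_\xi y|\le\gamma$. The required word is the concatenation of all trials.

Fix $\xi\in\mathcal K$. A fraction at least $1/(4N^2)$ of the trials combine a successful launch word with its active pair. In such a trial, either the reset loses $cS$, or it ends with $|P_\xi y|\le\gamma$. Translation along $V_\xi^\perp$ adds the same constant to all pieces and does not affect the motion. In the second case, Steps 2–4 therefore apply and give a loss of at least $c\varepsilon^3S$.

The other trials do not increase $F_\xi$, and each trial lasts at most $3S$. ■

### 5.2 A universal probe

**Proposition 2** *There are words $W_j$ of duration one and numbers $\delta_j>0$, depending only on $n$, with the following property. For each $f$ satisfying Assumptions 1 and 2, there are $c>0$ and $j^*$ such that, if*
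$$j\ge j^*,\qquad0<\delta\le\delta_j,\qquad x\in\mathcal C,\qquad f(x)\ge j^{-2},$$
*then every solution from $x$ under $W_j$, compressed to duration $\delta$, has loss at least $c\delta f(x)^{3/2}$.*

**Proof.** For each $N$ and $m$, the pairs $(g,d)$ in Proposition 1 form a subset of a separable metric space. They are therefore covered by the interiors of countably many of the neighborhoods $\mathcal N$. List all these neighborhoods, together with all rational vectors in the unit ball, as items $q=1,2,\dots$

The word $W_j$ allots time $2^{-q}$ to each item $q\le j$, and uses $v=0$ for the remaining time. A vector contributes one step. A neighborhood contributes its word from Proposition 1, with $\eta=j^{-2}$. Let $\gamma_j$ come from Lemma 3 for $W_j$, with Lipschitz bound $j$ and tolerance $j^{-4}$. Set $\delta_j=\min\{\gamma_j,j^{-3}\}/j$.

Fix $f$ and a sufficiently small open ball $B$ about $0$. During the compressed word, the state moves by at most $C\delta\le Cj^{-4}$. There are three cases, each involving only finitely many items.

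*Case 1: $x\in\mathcal C\setminus B$.* Use separation, upper semicontinuity of $\partial f$, and compactness. One of finitely many rational vectors $v$ has $\langle v,\zeta\rangle\le-c$ for all generalized gradients $\zeta$ at points within a fixed distance of $x$. For large $j$, its step loses at least $c\delta$. This suffices because $f\le\bar f$.

*Case 2: $x\in B$ and $e(x)>f(x)/2$.* The slacks outside $I(x)$ exceed $j^{-2}/4$. For large $j$, those pieces stay inactive. By Lemma 2(b), one of finitely many rational vectors has slopes at most $-c$ on $I(x)$. Again the loss is at least $c\delta$.

*Case 3: $x\in B$ and $e(x)\le f(x)/2$.* Put $\xi_i=\nabla f_i(x)$. For large $j$, Lemma 2(c) gives $|p_\xi|\ge c\sqrt{f(x)}\ge j^{-2}$. In particular, $m<n$. Since $p_\xi\perp V_\xi$, the pair $(\xi,-p_\xi/|p_\xi|)$ is near the compact set $\{g\}\times(U\cap S^{n-1})$. It therefore lies in one of finitely many listed neighborhoods. So $W_j$ lowers $F_\xi$ by at least $cf(x)^{3/2}$ from every initial state.

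By Lemma 2(a), write $f_i(x)=a+\delta\langle\xi_i,y_0\rangle$. Put $\tilde y(t)=y_0+(x(\delta t)-x)/\delta$ for $t\in[0,1]$. Then
$$f_i(x(\delta t))=a+\delta\langle\xi_i,\tilde y(t)\rangle+O(\delta^2),\qquad\nabla f_i(x(\delta t))=\xi_i+O(\delta).$$
Hence $\tilde y$ is a $C\delta$-solution for $F_\xi$, and $C\delta\le\gamma_j$ for large $j$. By Lemma 3, the loss for $f$ is at least $\delta(cf(x)^{3/2}-Cj^{-4})$. Since $f(x)^{3/2}\ge j^{-3}$, the result follows. ■

**Theorem 1** *For each $n$, there is a continuous probe such that every $f$ satisfying Assumptions 1 and 2 has*
$$R(T)\le C_f/T\qquad(T\ge1).$$
*For each $n$ and each nondecreasing unbounded $\rho:[1,\infty)\to[1,\infty)$, there is a continuous $2\pi$-periodic probe such that every such $f$ has $R(T)\le C_{f,\rho}\,\rho(T)/T$ for $T\ge1$. This periodic probe is GPE for every locally Lipschitz function.*

**Proof.** By compactness, $f(x)\ge c|x|^2$ on $\mathcal C$. It is therefore enough to bound $f(x(T))$ for large $T$. Whenever Proposition 2 applies, a compressed word raises $f^{-1/2}$ by at least $c\delta$.

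On $[j,j+1]$, repeat $W_j$ compressed to a duration $\delta\le\delta_j$ with $1/\delta$ an integer. Use $v=0$ on $[0,1]$. If $f(x(T))\ge16/T^2$, then Proposition 2 applies throughout each interval with $T/4\le j\le T-1$. Hence $f(x(T))^{-1/2}\ge cT$. In either case, $f(x(T))\le C/T^2$.

To make the probe continuous, replace each step $v$ of duration $\tau$ by $\chi(t)v$ on an interval of length $2\tau$. Here $\chi\le1$ is continuous, positive inside the interval and zero at its ends, with $\int\chi^2=\tau$. This only reparametrizes solutions and doubles the duration of each step.

For the periodic probe, choose positive integers $j_0<j_1<\cdots$ with $\rho(j_{l-1})\ge4^l$. Divide $[0,2\pi)$ into consecutive slots of lengths $2\pi2^{-l}$, for $l\ge1$. Fill slot $l$ with compressed copies of $W_{j_l}$ of total duration $\pi4^{-l}$, made continuous as above, then slowed by the factor $2^l$ and multiplied by $2^{-l/2}$. This again only reparametrizes solutions. The amplitudes tend to zero, so the periodic extension is continuous.

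Let $T\in[j_{l-1},j_l]$ with $l$ large. If $f(x(T))\ge T^{-2}$, then Proposition 2 applies in slot $l$ of every completed period. Thus
$$f(x(T))^{-1/2}\ge c4^{-l}T\ge cT/\rho(T),$$
which gives the bound.

Finally, at a nonstationary point of any locally Lipschitz function, some rational vector in the unit ball strictly separates $0$ from the generalized gradient. The probe is a positive multiple of that vector on some interval. This gives GPE. ■

## 6 On the optimality of the rate

Both lower bounds use an initial state $x(0)\in U$ with $|x(0)|=r$ small. Since $U\perp g_i$, we have $f(x(0))\le C_1r^2$. By (2) and quadratic growth, every solution from this state satisfies
$$\int_0^\infty s^2\,dt\le C_1r^2,\qquad|x(t)|\le Cr,\qquad|\nabla f_i(x(t))-g_i|\le Cr.\tag{9}$$

**Theorem 2** *Let $f$ satisfy Assumptions 1 and 2, with $1\le m<n$. There is $c>0$ such that, for every probe, every $T\ge1$ and every $\eta\in(0,1)$, the function $f(Q\,\cdot)$ has*
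$$R(T)\ge c\eta/T$$
*for a set of $Q\in O(n)$ of Haar measure at least $1-\eta$. For each probe and almost every $Q$, we have $\limsup_{T\to\infty}TR(T)>0$, and the minimizer is not exponentially stable.*

**Proof.** Equivalently, we keep $f$ and use the probe $Qv$. Put $A=4C_1$. By (9), the travel at times when $|s|>Ar$ is at most $C_1r^2/(Ar)=r/4$.

At almost every time with $0<|s|\le Ar$, (2) and (9) give $|\langle Qv,g_i\rangle|\le Cr$ for some $i$. The length of the path up to time $T$ is therefore at most $r/4+ArX(Q)$, where
$$X(Q)=\int_0^T|v(t)|\,\mathbf 1\Big\{\min_i|\langle Qv(t),g_i\rangle|\le Cr\Big\}\,dt.$$
Each $g_i$ is nonzero and $n\ge2$. So, for $v(t)\ne0$, the event in the integrand has probability at most $Cr/|v(t)|$. Thus $\mathbb EX\le CrT$.

Take $r=c\eta/T$ with $c$ small. By Markov's inequality, $X\le1/(4A)$ with probability at least $1-\eta$. On this event, $|x(T)|\ge|x(0)|/2=r/2$.

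The set of $Q$ for which this event occurs for infinitely many integers $T$ also has measure at least $1-\eta$. For these $Q$, $\limsup TR(T)>0$. Moreover, solutions starting arbitrarily near $0$ take arbitrarily long to halve their norm, which excludes exponential stability. Let $\eta\to0$. ■

The GPE constant alone does not account for the rate in Theorem 1. At a ridge point at distance $r$ from $0$, the interval $\langle v,\partial f\rangle$ contains zero unless $v$ is within angle $O(r)$ of $U$. In that case its elements are $O(r)$. Hence, for any periodic probe, the best GPE constant at that point has mean $O(r^{m+2})$ over rotations of the probe. Rolling produces a loss of order $r^3$ per unit time.

Uniformly random directions are suggested in [12, Section 6]. When used in (1), they do pay for the codimension.

**Theorem 3** *Let $f$ satisfy Assumptions 1 and 2, with $2\le m<n$. Let the probe consist of steps in independent uniform unit directions, with deterministic durations whose sum is infinite. For each $T\ge1$,*
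$$R(T)\ge cT^{-1/m}$$
*with probability at least $1/2$, where $c>0$ depends only on $f$.*

**Proof.** Near $0$, $f+C|x|^2$ is convex, so the motion during each step is unique and monotone along its line. Shorten the last step so that it ends at $T$. Condition on the past at the start of a step with duration $\tau$ and offset $e$. Let $\sigma$ and $D$ be its travel and loss.

If $e>0$, Lemma 2(b) shows that, with probability at least $c$, all slopes in $I(x)$ are at most $-c$. Then $s\ge c$ until either the step ends or another piece becomes active. The latter requires travel at least $ce$. Hence
$$\mathbb ED\ge c\min\{e,\tau\}.$$

Let $\vartheta$ be the norm of the projection of the direction onto $V$. Suppose $\vartheta\ge C_2r$, with $C_2$ large. By item 1 and (9), along each of $\pm v$ some piece has slope at least $c\vartheta$. Its initial slack is at most $Ce$, and $f$ does not increase. So $\sigma\le Ce/\vartheta$. We also have $\sigma\le C\tau$.

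The event $\vartheta<C_2r$ has probability $O(r^m)$, and on it $\sigma\le Cr\tau$. Since $\mathbb E\vartheta^{-1}<\infty$ for $m\ge2$,
$$\mathbb E\sigma\le C\min\{e,\tau\}+Cr^{m+1}\tau\le C\,\mathbb ED+Cr^{m+1}\tau.$$

Summing and using (9), the expected travel up to time $T$ is at most $Cr^2+Cr^{m+1}T$. This is at most $r/4$ for $r=cT^{-1/m}$ with $c$ small. By Markov's inequality, $|x(T)|\ge r/2$ with probability at least $1/2$. ■

## 7 Conclusion

At a nondegenerate minimizer on a ridge of codimension $1\le m<n$, the convergence proved in [12] can be strengthened to the worst-case rate $1/t$. No bounded state-independent probe does better, except for a null set of orientations. One probe attains this rate for all such functions on $\mathbb R^n$, whereas independent uniform directions cannot attain it once $m\ge2$.

We have not determined whether item 4 of Assumption 2 can be removed, or whether a periodic probe can attain exactly $1/t$ for the whole class. The best rate under a bound on $|\dot v|$ also remains open.
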